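\documentclass[12pt,twoside]{article}
\date{}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{Theorem}{\quad Theorem}[section]
\newtheorem{Lemma}[Theorem]{\quad Lemma}
\newtheorem{Remark}[Theorem]{\quad Remark}

\begin{document}

\centerline{\Large\bf A Short Proof of Novikov's Theorem on Optimal}
\centerline{}
\centerline{\Large\bf Sequential Tests with Control Variables}
\centerline{}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a sequential test of two simple hypotheses in which the
statistician selects, before each observation, a control that determines
its distribution. A.~Novikov described all the control policies and
randomized stopping rules that minimize the average sample number under
the null hypothesis plus a weighted sum of the error probabilities.

We give a short proof of his theorem. One telescoping identity, valid for
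every strategy, yields the optimal value, the necessity and sufficiency of
the conditions, and the termination of any strategy satisfying them. No
truncated problem has to be solved and no result of dynamic programming is
invoked. The original assumption that the minima over the controls exist
and are measurable is not needed.
\end{abstract}

\section{\normalsize Introduction. Problem Set-Up.}\label{s1}

A statistician has to decide between $H_0:\theta=\theta_0$ and
$H_1:\theta=\theta_1$. At stage $n$ a control $x_n$ is selected and a
response $y_n$ is observed, after which the experiment either ends with a
decision or goes on to stage $n+1$. Under $H_j$, given the past, the
response has density $f_j(y_n|x_n)$ with respect to a $\sigma$-finite
measure $\mu$. The controls belong to an arbitrary non-empty measurable
space, and $f_j(y|x)$ is finite and measurable in $(x,y)$. The supports of
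the two densities may differ.

We use the model of \cite{N08}. With $x^{(n)}=(x_1,\dots,x_n)$ and
$y^{(n)}=(y_1,\dots,y_n)$, a {\em testing procedure} $(\chi,\psi,\phi)$
consists of measurable functions
$$
x_n=\chi_n(x^{(n-1)},y^{(n-1)}),\quad
\psi_n(x^{(n)},y^{(n)})\in[0,1],\quad
\phi_n(x^{(n)},y^{(n)})\in[0,1],
$$
$n\geq1$. They give the control at stage $n$, the probability of stopping
there, and the probability of rejecting $H_0$ upon stopping. The pair
$(\chi,\psi)$ is a {\em strategy}.

Once $\chi$ is fixed, a function of $(x^{(n)},y^{(n)})$ becomes a function
of $y^{(n)}$ alone, and we keep the same symbol for it. Thus the first $n$
responses have, under $H_j$, the density
$$
f_j^n=\prod_{i=1}^n f_j(y_i|x_i)\qquad(f_j^0=1)
$$
with respect to the product measure $\mu^n$. The symbols $P$ and $E$ always
refer to $H_0$ and to the policy $\chi$ under consideration. Put
$$
c_1=1,\qquad c_{n+1}=c_n(1-\psi_n).
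$$
Then $c_n$ depends only on $y^{(n-1)}$, and the number $\tau$ of
observations satisfies $P(\tau\geq n)=Ec_n$. The {\em average sample
number} is
$$
N(\chi,\psi)=E\tau=\sum_{n=1}^\infty Ec_n\leq\infty,
$$
and the {\em error probabilities} of $(\chi,\psi,\phi)$ are
$$
\alpha=\sum_{n=1}^\infty\int c_n\psi_n\phi_nf_0^n\,d\mu^n,\qquad
\beta=\sum_{n=1}^\infty\int c_n\psi_n(1-\phi_n)f_1^n\,d\mu^n.
$$
For fixed multipliers $\lambda_0,\lambda_1\geq0$, the problem is to
minimize
$$
L(\chi,\psi,\phi)=N(\chi,\psi)+\lambda_0\alpha+\lambda_1\beta.
$$

The main result of \cite{N08}, Theorem 5.5 there, characterizes all optimal
strategies. Its proof solves the truncated problems and then lets the
horizon grow, and the later papers \cite{N09,NP} take the same route. Our
goal is a direct proof. We write the cost of any strategy as a constant
plus a series of non-negative losses, and show that the series can be made
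arbitrarily small. The optimal strategies are then those for which every
loss vanishes. Accounting for the cost by such losses is a classical idea
\cite{DS,HM}; Remark \ref{r2} gives the credits and a comparison.

In Section \ref{s2}, we dispose of the decision rule.

In Section \ref{s3}, we define the functions in which the theorem is stated
and express them through the likelihood ratio.

In Section \ref{s4}, we prove the theorem, together with its likelihood
ratio form (Theorem 6.1 of \cite{N08}).

In Section \ref{s5}, we deduce optimality under constraints on the error
probabilities (Theorem 7.1 of \cite{N08}).

\section{\normalsize Reduction to Control and Stopping}\label{s2}

For real $u,v$ and $p\in[0,1]$,
\begin{equation}\label{mix}
\begin{gathered}
pu+(1-p)v\geq\min\{u,v\},\\
\mbox{with equality if and only if }\;
I_{\{u<v\}}\leq p\leq I_{\{u\leq v\}},
\end{gathered}
\end{equation}
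where $I$ denotes an indicator. Take $p=\phi_n$, $u=\lambda_0f_0^n$ and
$v=\lambda_1f_1^n$. We see that $L(\chi,\psi,\phi)$ is minimized over
$\phi$ by
\begin{equation}\label{dec}
\phi_n=I_{\{\lambda_0f_0^n\leq\lambda_1f_1^n\}},
\end{equation}
and that the minimum is
\begin{equation}\label{L}
L(\chi,\psi)=\sum_{n=1}^\infty\int c_n(f_0^n+\psi_nl_n)\,d\mu^n,
\qquad l_n=\min\{\lambda_0f_0^n,\lambda_1f_1^n\}.
\end{equation}

Let $\mathscr F$ be the class of strategies with $Ec_n\to0$, that is, with
$P(\tau<\infty)=1$. Since $L(\chi,\psi)\geq\sum_nEc_n$,
\begin{equation}\label{fin}
L(\chi,\psi)<\infty\quad\mbox{implies}\quad(\chi,\psi)\in\mathscr F.
\end{equation}

\section{\normalsize Likelihood Ratio Structure of the Recursion}\label{s3}

The conditions in \cite{N08} involve the following functions of the
controls and the responses. Let $V_m^m=l_m$ and, for $1\leq n<m$,
$$
V_n^m=\min\Big\{l_n,\;f_0^n+\inf_{x_{n+1}}\int V_{n+1}^m\,d\mu(y_{n+1})\Big\}.
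$$
For $n\geq1$ let
$$
V_n=\lim_{m\to\infty}V_n^m,\qquad
R_{n-1}=\inf_{x_n}\int V_n\,d\mu(y_n).
$$
Lemma \ref{l1} will show that the integrals and the limit exist.

Let $r(y|x)=f_1(y|x)/f_0(y|x)$ if $f_0(y|x)>0$, and $r(y|x)=0$ otherwise.
The {\em likelihood ratio} is $Z_n=\prod_{i=1}^nr(y_i|x_i)$, with $Z_0=1$.
For a bounded Borel function $h$ on $[0,\infty)$ put
$$
K_xh(z)=\int h\big(z\,r(y|x)\big)f_0(y|x)\,d\mu(y),
$$
so that
\begin{equation}\label{step}
\int f_0^n\,h(Z_n)\,d\mu(y_n)=f_0^{n-1}K_{x_n}h(Z_{n-1}).
\end{equation}
Define
\begin{equation}\label{rec}
\rho_0(z)=g(z)=\min\{\lambda_0,\lambda_1z\},\qquad
\rho_{k+1}=\min\{g,\;1+\inf_xK_x\rho_k\}.
\end{equation}
Finally, let $\mathscr H$ be the set of functions
$h:[0,\infty)\to[0,\lambda_0]$ such that
$|h(z)-h(z')|\leq\lambda_1|z-z'|$ for all $z,z'$.

\begin{Lemma}\label{l1}
The functions $\rho_k$ decrease to a limit $\rho$. The functions $\rho$,
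$K_x\rho$ and $R=\inf_xK_x\rho$ belong to $\mathscr H$, and
\begin{equation}\label{fix}
\rho=\min\{g,1+R\}.
\end{equation}
Moreover, for $n\geq1$,
\begin{equation}\label{dict}
l_n=f_0^ng(Z_n),\qquad V_n=f_0^n\rho(Z_n),\qquad
R_{n-1}=f_0^{n-1}R(Z_{n-1}).
\end{equation}
\end{Lemma}

\begin{proof}
Each $K_x$ maps $\mathscr H$ into itself, because $\int f_0\,d\mu=1$ and
$\int rf_0\,d\mu\leq1$. Also, $\mathscr H$ contains $g$ and is closed under
pointwise infima and under $h\mapsto\min\{g,1+h\}$. Hence all $\rho_k$ lie
in $\mathscr H$. As $\rho_1\leq\rho_0$ and the recursion preserves order,
they decrease to $\rho=\inf_k\rho_k$, and so $\rho,K_x\rho,R\in\mathscr H$.
By bounded convergence, $\inf_kK_x\rho_k=K_x\rho$. Taking the infimum over
$k$ in (\ref{rec}) and interchanging the infima gives (\ref{fix}).

The equality $l_n=f_0^ng(Z_n)$ is clear if $f_0^n>0$, and both sides vanish
otherwise. By (\ref{step}) and induction on $m-n$ we get
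$V_n^m=f_0^n\rho_{m-n}(Z_n)$. Letting $m\to\infty$ gives the formula for
$V_n$, and (\ref{step}) then gives the one for $R_{n-1}$.
\end{proof}

\section{\normalsize Optimal Strategies}\label{s4}

Given a strategy, define the losses due to its choice of control and to its
stopping rule at stage $n\geq1$:
\begin{align*}
a_n&=K_{x_n}\rho(Z_{n-1})-R(Z_{n-1}),\\
b_n&=\psi_ng(Z_n)+(1-\psi_n)\big(1+R(Z_n)\big)-\rho(Z_n).
\end{align*}
Both are bounded and measurable (for $a_n$, by Tonelli's theorem). We have
$a_n\geq0$ by the definition of $R$, and $b_n\geq0$ by (\ref{mix}) and
(\ref{fix}). Let
$$
D(\chi,\psi)=\sum_{n=1}^\infty E\,c_n(a_n+b_n)\in[0,\infty].
$$

\begin{Lemma}\label{l2}
For every strategy, whether or not it belongs to $\mathscr F$,
\begin{equation}\label{id}
L(\chi,\psi)=1+R(1)+D(\chi,\psi).
\end{equation}
\end{Lemma}

\begin{proof}
Since $c_n$ and $x_n$ do not depend on $y_n$, (\ref{step}) gives
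$Ec_n\rho(Z_n)=Ec_nK_{x_n}\rho(Z_{n-1})$. These two terms therefore cancel
in $Ec_n(a_n+b_n)$. With $u_n=Ec_n(1+R(Z_{n-1}))$, what remains is
$$
Ec_n(a_n+b_n)=Ec_n\big(1+\psi_ng(Z_n)\big)+u_{n+1}-u_n.
$$
Summing, and using $u_1=1+R(1)$, we obtain
$$
\sum_{n=1}^mEc_n\big(1+\psi_ng(Z_n)\big)+u_{m+1}
=1+R(1)+\sum_{n=1}^mEc_n(a_n+b_n).
$$
Let $m\to\infty$. The sum on the left tends to $L(\chi,\psi)$, by (\ref{L})
and (\ref{dict}), while $0\leq u_{m+1}\leq(1+\lambda_0)Ec_{m+1}$. If
$L(\chi,\psi)$ is finite, then $u_{m+1}\to0$ by (\ref{fin}). If it is
infinite, both sides tend to infinity. In either case (\ref{id}) follows.
\end{proof}

We can now prove Novikov's theorem. The equivalence of (i) and (ii) below
is Theorem 5.5 of \cite{N08}, and that of (i) and (iii) is Theorem 6.1.

\begin{Theorem}\label{t1}
We have $\inf_{\mathscr F}L=1+R_0$. For any strategy $(\chi,\psi)$ the
following are equivalent.
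\begin{itemize}
\item[\rm(i)] $(\chi,\psi)\in\mathscr F$ and
$L(\chi,\psi)=\inf_{\mathscr F}L$.

\item[\rm(ii)] For every $n\geq1$, on the set $\{c_n>0\}$,
\begin{gather}
I_{\{l_n<f_0^n+R_n\}}\leq\psi_n\leq I_{\{l_n\leq f_0^n+R_n\}}
\qquad\mu^n\mbox{-a.e.},\label{st}\\
\int V_n\,d\mu(y_n)=R_{n-1}\qquad\mu^{n-1}\mbox{-a.e.}\label{co}
\end{gather}
For $n=1$, (\ref{co}) is an equality of two numbers, which restricts the
first control $\chi_1$.

\item[\rm(iii)] For every $n\geq1$, $P$-almost surely on $\{c_n>0\}$,
\begin{gather}
I_{\{g(Z_n)<1+R(Z_n)\}}\leq\psi_n\leq I_{\{g(Z_n)\leq1+R(Z_n)\}},
\label{stz}\\
K_{x_n}\rho(Z_{n-1})=R(Z_{n-1}).\label{coz}
\end{gather}
\end{itemize}
\end{Theorem}

\begin{proof}
We first make $D$ small by rounding the likelihood ratio. Fix
$\varepsilon>0$ and put $\delta_n=\varepsilon2^{-n}$. For integers $n\geq1$
and $j\geq0$ choose a control $\xi_{nj}$ with
$$
K_{\xi_{nj}}\rho(j\delta_n)\leq R(j\delta_n)+\delta_n.
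$$
At stage $n$ apply $\xi_{nj}$ if $j\delta_n\leq Z_{n-1}<(j+1)\delta_n$.
This $\chi_n$ is measurable, being constant on each set of a countable
measurable partition. Since $K_{\xi_{nj}}\rho$ and $R$ belong to
$\mathscr H$, we have $a_n\leq(1+2\lambda_1)\delta_n$. Take
$\psi_n=I_{\{g(Z_n)\leq1+R(Z_n)\}}$, so that $b_n=0$. Then
$D(\chi,\psi)\leq(1+2\lambda_1)\varepsilon$.

By (\ref{id}) and (\ref{fin}), every strategy with finite $D$ lies in
$\mathscr F$. Hence $\inf_{\mathscr F}L=1+R(1)=1+R_0$, and an arbitrary
strategy satisfies (i) if and only if $D(\chi,\psi)=0$. This means that,
for every $n$, $a_n=b_n=0$ almost surely on $\{c_n>0\}$. By (\ref{mix}) and
(\ref{fix}), that is (iii).

It remains to see that (ii) restates (iii). By (\ref{step}) and
(\ref{dict}), the quantities compared in (\ref{st}) and (\ref{co}) are
those compared in (\ref{stz}) and (\ref{coz}), multiplied by the densities
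$f_0^n$ and $f_0^{n-1}$, respectively. Where the density is positive, the
conditions coincide. Where it vanishes, (\ref{st}) and (\ref{co}) read
$0\leq\psi_n\leq1$ and $0=0$. So they hold almost everywhere on $\{c_n>0\}$
exactly when (\ref{stz}) and (\ref{coz}) hold there $P$-almost surely.
\end{proof}

\begin{Remark}\label{r1}
In \cite{N08} the infima over the controls are written as minima, and are
assumed to be well defined and measurable (Remark 4.3 there). Under that
assumption our functions are the same as Novikov's. The set $\{c_n>0\}$ is
his $C_n^{\psi,\chi}$ in (\ref{st}) and his $\bar C_{n-1}^{\psi,\chi}$ in
(\ref{co}). Here measurability comes from Lemma \ref{l1}, and no infimum
has to be attained. Like the original, Theorem \ref{t1} does not assert
that an optimal strategy exists. One does exist when there are finitely
many controls: use the first $x$ that minimizes $K_x\rho(Z_{n-1})$, and
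stop according to (\ref{stz}).
\end{Remark}

\begin{Remark}\label{r2}
The reduction in Section \ref{s2}, the recursion (\ref{rec}), its
monotonicity, and formulas (\ref{fix}) and (\ref{dict}) come from
\cite{N08} and have been reproved above. The saving lies in the rest of the
argument. Lemma \ref{l2} and the rounding step replace the one-step
inequality with its equality cases, the solution of the truncated problems,
the convergence of truncated costs, the limiting chain of lower bounds, and
the convergence of the optimal values (Lemma 4.1, Theorem 4.2, Corollary
4.4, Lemma 5.1, the inequalities of Theorem 5.3, and Lemma 5.4 there). They
also remove the need for separate proofs of necessity, sufficiency and
termination.

Lemma \ref{l2} is a verification argument of a classical kind. The losses
$a_n$ and $b_n$ are versions of the discrepancy function of Markov control
theory (see \cite{HM}). Their vanishing and the relation $u_n\to0$
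correspond to the ``thrifty'' and ``equalizing'' properties of Dubins and
Savage \cite{DS} (see also \cite{KS}). Choosing controls on a grid is a
standard device as well \cite{B75}.

Those general criteria are stated in terms of the optimal cost as a
function of the initial state. To obtain Theorem \ref{t1} from them, one
needs the measurability of that function, the optimality equation for it,
and its equality with $\rho$. For instance, for a related Bayesian problem
with finitely many controls, \cite{NJ} imports the optimality equation and
the description of an optimal policy from the general theory in \cite{BS}.
The order-theoretic approach of \cite{PSY}, applied there to testing
without controls, requires greedy policies to exist and the policy
operators to be globally stable. The proof above needs none of these
steps. It never introduces the optimal cost function, and the Lipschitz
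bound, which is uniform in the control, takes the place of a measurable
selection theorem. The only results it quotes are Tonelli's theorem and the
bounded convergence theorem.
\end{Remark}

\section{\normalsize Application to the Conditional Problem}\label{s5}

Identity (\ref{id}) also gives Theorem 7.1 of \cite{N08}, by the Lagrange
multiplier argument used there.

\begin{Theorem}\label{t2}
Suppose that $(\chi,\psi)$ has the equivalent properties of Theorem
\ref{t1}, and that $\phi$ is given by (\ref{dec}). Write $N,\alpha,\beta$
for the characteristics of this procedure, and $N',\alpha',\beta'$ for
those of any other procedure $(\chi',\psi',\phi')$. If
\begin{equation}\label{err}
\alpha'\leq\alpha\quad\mbox{and}\quad\beta'\leq\beta,
\end{equation}
then $N'\geq N$. Equality forces $(\chi',\psi')$ to have the properties of
Theorem \ref{t1} too. When $\lambda_0,\lambda_1>0$, it also forces
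$\alpha'=\alpha$ and $\beta'=\beta$.
\end{Theorem}

\begin{proof}
By Section \ref{s2} and (\ref{id}),
\begin{align*}
N+\lambda_0\alpha+\lambda_1\beta&=1+R(1),\\
N'+\lambda_0\alpha'+\lambda_1\beta'&\geq1+R(1)+D(\chi',\psi').
\end{align*}
Thus $N$ is finite and
$$
N'-N\geq\lambda_0(\alpha-\alpha')+\lambda_1(\beta-\beta')+D(\chi',\psi').
$$
Under (\ref{err}) the three terms on the right are non-negative, and all of
them vanish if $N'=N$.
\end{proof}

\end{document}
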